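# Pointwise Tracking with a Label-Blind Reject Option

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective regressor tracks the optimal regression function if all of its accepted predictions are accurate at once. We ask whether the decision to reject needs the training labels. For every convex class we construct a rule that ignores them. Under well-specified sub-Gaussian noise, its sample size is the product of two star numbers taken at the target accuracy, with no covering number or risk bound. Two sharp laws follow, up to constant factors in the accuracy. For symmetric convex classes, ignoring the labels at most *squares* the optimal sample size, and the square is attained by norm-constrained linear regression. For all convex classes, noise at most *cubes* the sample size of label-blind rules, and the cube is attained by an $\ell_1$ ball.

## 1 Introduction

Suppose that we observe $m$ noisy values of a function $f^*$ from a convex class $\mathcal F$, and may abstain on part of the domain. El-Yaniv and Wiener [1] showed how to predict $f^*(x)$ to within $\epsilon$ at every accepted point simultaneously. Their strategy accepts a point when all hypotheses of small empirical risk nearly agree on it, so the accepted region depends on the labels. In the linear case, however, the labels enter their pointwise bound [1, Theorem 5.3] only through a factor common to all test points. The order in which points are rejected is fixed by the inputs alone.

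In this paper we ask how far this phenomenon extends. Call a learner *blind* if it chooses where to abstain before seeing any label. Such a learner can announce which queries it will answer before the measurements are made. When does a blind learner exist, and how many more examples does it need?

Section 3 presents a blind strategy for an arbitrary convex class. At noise level $\sigma\ge\epsilon$ and fixed confidence, it reaches accuracy $4\epsilon$ and coverage $1-\rho$ with
$$O\!\left(\frac{\sigma^2}{\epsilon^2}\cdot\frac{s_\epsilon\, v_\epsilon}{\rho}\right)$$
examples, where $s_\epsilon\le v_\epsilon$ are an exact and a noisy star number (Theorem 3.5). The idea is to replace the test point by a linear combination of $O(s_\epsilon)$ unlabeled "anchors" before estimating anything. All predictions then draw their noise from one low-dimensional family.

Section 4 derives the square and cube laws (Theorem 4.3) and proves that both exponents are optimal (Theorem 4.6). Section 5 treats linear regression in dimension $d$. Without a norm constraint, the sample complexity is of order $d^2\sigma^2/\epsilon^2$ whether or not the learner is blind. With a constraint, reading the labels can reduce $d^2$ to $d$. These results assume that $\mathcal F$ contains the regression function. In Section 6 we drop this assumption, characterize the classes that can be tracked blindly, and show that no bound at a single scale survives.

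***Related work.*** Error-free prediction with abstention was studied for classification in [2, 3], and its noise-free rejection rate is controlled by the star number [4, 5]. Our $v_\epsilon$ is a single-scale version of the value function star number of Foster et al. [6]. To our knowledge, previous pointwise guarantees for general real-valued classes rest on confidence sets of small empirical risk [1, 6, 7, 8]. They multiply a disagreement coefficient, star number or eluder dimension by a global complexity, such as $\log|\mathcal F|$, a pseudo-dimension, or an entropy at a scale far below $\epsilon$. Theorem 3.5 replaces this second factor by $s_\epsilon$, and applies to classes on which those confidence sets reject everything (Remark 3.1).

Affine estimation of one linear functional over a convex class is classical, both without noise [9] and with it [10], and we use these estimators as building blocks. For one functional and a symmetric class, Armstrong and Kolesár [11] show that label-dependent interval lengths gain very little. We find that the gain becomes polynomial when all accepted predictions must be correct together. Uniform recovery from exact values at chosen nodes, without abstention, is studied in [12]. The use of random principal submatrices below is borrowed from restricted invertibility [13].

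## 2 Blind selection and other preliminary definitions

Throughout, $\mathcal F$ is a convex class of real functions on $\mathcal X$. It is *symmetric* if $\mathcal F=-\mathcal F$. Examples are i.i.d., with $x\sim P$ and
$$y=f^*(x)+\xi,\qquad f^*\in\mathcal F,\qquad \mathbf E[e^{t\xi}\mid x]\le e^{\sigma^2t^2/2}\quad\text{for all }t.$$
The learner knows $\mathcal F$ and $\sigma$. It outputs a predictor $f$ and a selection function $g:\mathcal X\to\{0,1\}$, whose *coverage* is $\Phi=\mathbf E_P\,g(x)$. We disregard measurability questions, which do not arise for countable $\mathcal X$. The letters $c,C$ denote positive constants, absolute unless stated otherwise, and $|w|$ is the Euclidean norm.

**Definition 2.1 (tracker).** Let $0<\rho\le1/4$ and $0<\delta\le1/8$. A learner is an *$(\epsilon,\rho,\delta)$-tracker* if, for every source as above, $\mathbf E\Phi\ge1-\rho$ and
$$\Pr\{|f(x)-f^*(x)|\le\epsilon\ \text{ for all $x$ with } g(x)=1\}\ge1-\delta .$$
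It is *blind* if $g$ depends only on the training inputs and on internal randomness. The least sample size of a tracker is $M(\epsilon)$, and that of a blind tracker is $M^{\rm bl}(\epsilon)$. A subscript $0$ refers to the case $\sigma=0$.

We do not require $f\in\mathcal F$. Replacing $f$ by a member of $\mathcal F$ that is $\epsilon$-close to it on the accepted set at most doubles the error.

Let $\mathcal K=\{(f-f')/2: f,f'\in\mathcal F\}$. This set is symmetric and convex, and it equals $\mathcal F$ when $\mathcal F$ is symmetric.

**Definition 2.2 (star numbers).** Points $x_1,\dots,x_k$ form a *noisy $\epsilon$-star* if there are $h_1,\dots,h_k\in\mathcal K$ with
$$h_i(x_i)>\epsilon\qquad\text{and}\qquad\sum_{j\ne i}h_i(x_j)^2\le\epsilon^2 .$$
The star is *exact* if $h_i(x_j)=0$ for all $j\neq i$. Let $v_\epsilon$ and $s_\epsilon$ be the suprema of the sizes of noisy and exact $\epsilon$-stars, respectively.

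The points of a star are distinct, and $s_\epsilon\le v_\epsilon$. If $s_\epsilon=0$, then accuracy $\epsilon$ needs no data. We exclude this case.

Given points $x_1,\dots,x_n$, we identify $w\in\mathbb R^n$ with the functional $h\mapsto\sum_jw_jh(x_j)$. Let $e_x$ denote evaluation at $x$, and put $\|L\|_{\mathcal K}=\sup_{h\in\mathcal K}|L(h)|\in[0,\infty]$. The numbers $f(x)-w(f)$, for $f\in\mathcal F$, fill an interval of length $2\|e_x-w\|_{\mathcal K}$. When it is bounded, let $b(x,w)$ be its midpoint. Then
$$|b(x,w)+\langle w,\mathbf y\rangle-f^*(x)|\le\|e_x-w\|_{\mathcal K}+|\langle w,\boldsymbol\xi\rangle| .\tag{1}$$
For symmetric classes, $b=0$.

## 3 Blind tracking without a risk bound

Write $s=s_\epsilon$ and $v=v_\epsilon<\infty$, and let $\sigma>0$. The constant $C_0$ below comes from Lemma 3.3.

---

**Strategy 1** Blind selection by anchoring

1. Set $n=16s$, $\;A=\dfrac{3\epsilon}{4C_0\sigma(\sqrt n+\sqrt{\log(1/\delta)})}$ and $n'=\lceil16v(2+4/A^2)\rceil$. Use the first $n$ inputs as anchors and the next $n'$ examples as labeled data.
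2. For weights $a\in\mathbb R^n$ on the anchors and $w\in\mathbb R^{n'}$ on the labeled inputs, define
$$Q(a,w)=\frac{\|a-w\|_{\mathcal K}^2}{\epsilon^2}+\frac{|w|^2}{A^2},\qquad \nu(a)^2=\min_wQ(a,w).$$
When $\nu(a)<\infty$, let $w(a)$ be the minimizer.
3. Accept $x$ if and only if some $a$ satisfies $\|e_x-a\|_{\mathcal K}\le\epsilon$ and $\nu(a)^2\le5$.
4. For such an $a$, predict $f(x)=b(x,w(a))+\langle w(a),\mathbf y\rangle$.

---

The minimizer exists and is unique, since $Q(a,\cdot)$ is lower semicontinuous and strongly convex. For a symmetric class, a test point requires two convex programs, one for $a$ and one for $w(a)$.

**Lemma 3.1.** *Let $t\ge1$ and $k\ge2t+1$ be integers. A nonnegative $k\times k$ matrix with zero diagonal and row sums at most $r$ has a principal submatrix of order $t+1$ with row sums at most $4tr/(k-1)$.*

*Proof.* In a uniformly random principal submatrix of order $2t+1$, the expected average row sum is at most $2tr/(k-1)$. Fix a submatrix meeting this bound. At most $t$ of its row sums exceed twice the bound. Keep $t+1$ of the other indices. $\square$

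**Lemma 3.2.** *Let $x,x_1,\dots,x_n$ be i.i.d., for any $n$, and let $A>0$.*

*(a) Except with probability $s/(n+1)$, some $w\in\mathbb R^n$ satisfies $\|e_x-w\|_{\mathcal K}\le\epsilon$.*

*(b) Except with probability $v(2+4/A^2)/(n+1)$, there is such a $w$ with $|w|\le A$.*

*Proof.* Fix any $n+1$ points, and call an index *bad* if its point has no suitable weights on the other $n$. By exchangeability it suffices to count bad indices.

(a) Suppose that $h(x_i)\le\epsilon$ for every $h\in\mathcal K$ vanishing at the other points. Let $q$ be the Minkowski seminorm of $\mathcal K$ on its span. Then $|e_{x_i}|\le\epsilon q$ on the subspace of functions vanishing at those points. By the Hahn–Banach theorem, this restriction extends to a functional $L$ with $\|L\|_{\mathcal K}\le\epsilon$. The difference $e_{x_i}-L$ vanishes on the subspace, so it is a combination of the other evaluations, and $i$ is not bad. Hence the bad indices form an exact star.

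(b) The minimax theorem, applied over the compact ball $|w|\le A$, gives
$$\min_{|w|\le A}\|e_{x_i}-w\|_{\mathcal K}=\sup_{h\in\mathcal K}\big(h(x_i)-A|h|_{-i}\big),\qquad |h|_{-i}^2=\sum_{j\ne i}h(x_j)^2 .$$
Thus a bad index has some $h\in\mathcal K$ with $h(x_i)>\epsilon+A|h|_{-i}$. Multiplying by $\epsilon/(\epsilon+A|h|_{-i})$ yields $h_i\in\mathcal K$ with $h_i(x_i)>\epsilon$ and $|h_i|_{-i}\le\epsilon/A$.

If there were more than $2v+4v/A^2$ bad indices, Lemma 3.1, applied with $t=v$ to the off-diagonal entries $h_i(x_j)^2$, would give a noisy star of size $v+1$. $\square$

The next lemma is the reason for anchoring. The map $a\mapsto w(a)$ is nonlinear, but it is regular enough for its image to behave like an $O(n)$-dimensional set.

**Lemma 3.3.** *There is an absolute constant $C_0$ such that, for any inputs and any $A>0$, with probability at least $1-\delta$,*
$$\sup_{\nu(a)^2\le5}|\langle w(a),\boldsymbol\xi\rangle|\le C_0\sigma A\big(\sqrt n+\sqrt{\log(1/\delta)}\big).$$

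*Proof.* The function $\sqrt Q$ is absolutely homogeneous and subadditive in $(a,w)$. Therefore $\nu$ is a seminorm on the subspace of $\mathbb R^n$ where it is finite.

Let $\nu(a),\nu(a')\le\sqrt5$, and put $t=\nu(a-a')\le2\sqrt5$. The vector $w'=w(a')+w(a-a')$ satisfies
$$\sqrt{Q(a,w')}\le\nu(a')+t\le\nu(a)+2t .$$
By strong convexity,
$$|w'-w(a)|^2/A^2\le Q(a,w')-\nu(a)^2\le4t(\nu(a)+t)\le27t .$$
Since also $|w(a-a')|\le At$, we obtain
$$|w(a)-w(a')|\le8A\sqrt{\nu(a-a')}.\tag{2}$$

By comparing volumes, the ball $\{\nu\le\sqrt5\}$ has a $t$-net in $\nu$ of size at most $(1+2\sqrt5/t)^n$, for every $t>0$. By (2), its image $W$ has Euclidean covering numbers $\mathcal N(W,uA)\le(1+300/u^2)^n$. Moreover, $W$ contains $0$ and lies in the ball of radius $R=\sqrt5A$.

Dudley's inequality [14, Theorem 8.1.6] states that, with probability at least $1-\delta$,
$$\sup_{w\in W}|\langle w,\boldsymbol\xi\rangle|\le C\sigma\Big(\int_0^R\sqrt{\log\mathcal N(W,r)}\,dr+R\sqrt{\log(2/\delta)}\Big).$$
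The integral is at most $CA\sqrt n$. $\square$

Coverage can be amplified by the familiar device of learning again on the rejected region.

**Lemma 3.4.** *Suppose that for every $\delta$ there is a blind $(\epsilon,1/8,\delta)$-tracker using at most $\alpha+\beta\log(1/\delta)$ examples. Then there is a blind $(\epsilon,\rho,\delta)$-tracker using at most $C(\alpha+\beta\log(1/\delta))/\rho$ examples.*

*Proof.* Let $J=\lceil\log_2(1/\rho)\rceil$ and $\delta_j=2^{j-J-1}\delta$. Let $n_j$ be the sample size of the given tracker at confidence $\delta_j$. Start with $R_0=\mathcal X$.

At stage $j=1,\dots,J$, draw $2^{j+4}n_j$ fresh examples. If at least $n_j$ fall in $R_{j-1}$, run the tracker on the first $n_j$ of these. Adopt its predictions at the points of $R_{j-1}$ that it accepts, and let $R_j$ be the rest of $R_{j-1}$. Otherwise put $R_j=R_{j-1}$. Finally, reject $R_J$. This rule is blind, and it errs with probability at most $\sum_j\delta_j\le\delta$.

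Let $p_j=P(R_j)$. If $p_{j-1}\ge2^{-j-1}$, Markov's inequality for the waiting time shows that stage $j$ lacks examples with probability at most $1/8$. When it has enough, they are i.i.d. from the source conditioned on $R_{j-1}$. Hence
$$\mathbf Ep_j\le\tfrac14\mathbf Ep_{j-1}+2^{-j-1},$$
and induction gives $\mathbf Ep_J\le2^{-J}\le\rho$. The total sample size is $\sum_j2^{j+4}n_j\le C2^J(\alpha+\beta\log(1/\delta))$. $\square$

**Theorem 3.5.** *For every convex class,*
$$M^{\rm bl}(4\epsilon)\le\frac{C\,v_\epsilon}{\rho}\left(1+\frac{\sigma^2}{\epsilon^2}\Big(s_\epsilon+\log\frac1\delta\Big)\right).$$

*Proof.* Strategy 1 is blind. At an accepted point, $\|e_x-w(a)\|_{\mathcal K}\le(1+\sqrt5)\epsilon$. By (1) and Lemma 3.3, with probability at least $1-\delta$ every accepted prediction has error at most $(1+\sqrt5+3/4)\epsilon<4\epsilon$.

By Lemma 3.2, with probability at least $7/8$ a fresh point has both anchor weights $a$ and sample weights $w$ within $\epsilon$ of $e_x$, with $|w|\le A$. Then $Q(a,w)\le4+1$, so the point is accepted. Strategy 1 is therefore a $(4\epsilon,1/8,\delta)$-tracker with $n+n'$ examples. Apply Lemma 3.4. $\square$

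**Remark 3.1.** No choice of risk bound gives this guarantee for the strategy of [1]. Divide $[0,1]$ into $k$ equal intervals, and let $\mathcal F$ consist of the functions oscillating by at most $\epsilon/2$ on each. A noisy star has at most four points per interval, so $v_\epsilon\le4k$.

Take $P$ uniform, $f^*=0$ and labels $\pm\epsilon/4$. An empirical risk minimizer $\hat f$ interpolates the sample, while $f^*$ has empirical risk $\epsilon^2/16$. Fix $\kappa$ and let $k>16\kappa^2$. With probability tending to one, any empirical risk sublevel set containing $f^*$ also contains $\hat f+\kappa\epsilon\mathbf 1_I$ for each of the $k$ intervals $I$. At tolerance $\kappa\epsilon$, the whole domain is then rejected.

## 4 The price of blindness and the price of noise

In this section and the next we fix $\rho=1/4$ and $\delta=1/8$, and write $\tau=\sigma^2/\epsilon^2$. Lower bounds involving $\sigma$ use Gaussian noise. We first relate the star numbers to sample sizes, and then to each other.

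**Lemma 4.1.** *(a) For every convex class, $s_\epsilon/2\le M^{\rm bl}_0(\epsilon)\le4s_\epsilon$. For a symmetric class, also $M_0(\epsilon)\ge s_\epsilon/2$.*

*(b) For a symmetric class, $M(\epsilon/2)\ge\tau v_\epsilon/5$.*

*Proof.* (a) The upper bound follows from (1) and Lemma 3.2(a).

For the lower bound, let $P$ be uniform on an exact star of size $k$, with witnesses $h_i=(f_i-f_i')/2$. For a blind tracker, the event that $x_i$ is unseen and accepted does not depend on the target. On this event, $f_i$ and $f_i'$ produce the same sample but differ by more than $2\epsilon$ at $x_i$. So the event has probability at most $2\delta=1/4$. Some $x_i$ is rejected with probability at most $1/4$, and must therefore be seen with probability at least $1/2$. Thus $m/k\ge1/2$.

For a symmetric class and an arbitrary tracker, consider the same events under the target $0$. When $x_i$ is unseen, this target produces the same sample as $\pm h_i$, and the argument is unchanged.

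(b) Let $P$ be uniform on a noisy star of size $k$, with witnesses scaled so that $\epsilon<h_i(x_i)\le2\epsilon$. Under the target $0$, for some $i$ the event $\{g(x_i)=1,\ |f(x_i)|\le\epsilon/2\}$ has probability at least $5/8$. Under $h_i$ it has probability at most $1/8$. By Pinsker's inequality, the Kullback–Leibler divergence between the two sample laws is at least $1/2$. It is also at most $5m\epsilon^2/(2k\sigma^2)$. $\square$

**Lemma 4.2.** *(a) For every convex class, $v_{2\epsilon}\le64s_\epsilon^2$.*

*(b) If $\mathcal F$ lies in a linear space of dimension $d$, then $v_\epsilon\le2d$ for every $\epsilon$.*

*(c) If $\mathcal F$ is a centered ball in a reproducing kernel Hilbert space, then $v_{2\epsilon}\le8s_\epsilon$.*

*Proof.* Write $s=s_\epsilon$. Take a noisy $2\epsilon$-star of size $k$, and put $u_i=h_i/h_i(x_i)$ and $U_{ij}=u_i(x_j)$. The matrix $U$ has unit diagonal, and the off-diagonal part of each row has Euclidean norm at most one. In particular, $\operatorname{tr}U=k$ and $\|U\|_{\rm HS}^2\le2k$.

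(a) Suppose that $k=64s^2+1$. The off-diagonal absolute row sums are at most $8s$. Lemma 3.1 gives a principal submatrix $V$ of order $s+1$ in which they are at most $1/2$. By the Neumann series, the absolute row sums of $V^{-1}$ are at most $2$.

Let $\gamma=\min_jh_j(x_j)>2\epsilon$. The functions $\frac\gamma2\sum_j(V^{-1})_{ij}u_j$ are absolutely convex combinations of the $h_j$, so they lie in $\mathcal K$. They witness an exact $\epsilon$-star of size $s+1$, a contradiction.

(b) The rank of $U$ is at most $d$, so $k=\operatorname{tr}U\le\sqrt d\sqrt{2k}$.

(c) Rescale the kernel so that the ball has radius one. Then $\|u_i\|\le1/(2\epsilon)$. Let $\phi_j$ be the feature vector of $x_j$. Choose an inclusion-minimal set $S$ maximizing $\epsilon^{-|S|}\operatorname{vol}(\phi_j:j\in S)$, where the empty set has volume one. Removing an index shows that each $\phi_i$, $i\in S$, is farther than $\epsilon$ from the span of the others in $S$. Hence $S$ is an exact star and $|S|\le s$. Adding an index shows that every $\phi_j$ is within $\epsilon$ of the span of $S$.

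The map $T:u\mapsto(\langle\phi_j,u\rangle)_{j\le k}$ is therefore within Hilbert–Schmidt distance $\epsilon\sqrt k$ of a map of rank at most $s$. Let $\Pi$ project orthogonally onto the range of the latter, and let $W$ have columns $u_i$. Since $TW=U^{\mathsf T}$,
$$k=\operatorname{tr}(\Pi U^{\mathsf T})+\operatorname{tr}((I-\Pi)TW)\le\sqrt{2ks}+\epsilon\sqrt k\cdot\frac{\sqrt k}{2\epsilon}.$$
This gives $k\le8s$. $\square$

**Theorem 4.3.** *Let $\sigma\ge\epsilon$.*

*(a) (Square law.) For every symmetric convex class,*
$$M^{\rm bl}(4\epsilon)/\tau\le C\,\big(M(\epsilon/2)/\tau\big)^2 .$$

*(b) (Cube law.) For every convex class,*
$$M^{\rm bl}(8\epsilon)/\tau\le C\,M_0^{\rm bl}(\epsilon)^3 .$$
*For symmetric classes, $M_0^{\rm bl}$ may be replaced by $M_0$. For kernel balls, the exponent $3$ may be replaced by $2$.*

*Proof.* Theorem 3.5 gives $M^{\rm bl}(4\epsilon)\le C\tau v_\epsilon^2$, and (a) follows from Lemma 4.1(b). At scale $2\epsilon$ it gives $M^{\rm bl}(8\epsilon)\le C\tau s_\epsilon v_{2\epsilon}$. Part (b) then follows from Lemmas 4.2 and 4.1(a). $\square$

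The exponents are attained by classes whose members have a few tall spikes. A blind learner has to locate the spike. A learner that reads the labels only has to reject the points that look suspicious.

**Lemma 4.4.** *Let $|\mathcal X|=N\ge16$. Suppose that $\mathcal F$ contains functions $h_z$, $z\in\mathcal X$, with $h_z(z)>3\eta$ and $|h_z(x)|\le\eta$ for $x\ne z$, and that $N^{-2}\sum_{z,x}h_z(x)^2\le r^2$. Then*
$$M^{\rm bl}(\eta)\ge\frac{\sigma^2\log N}{2r^2}.$$

*Proof.* Let $P$ be uniform, and let the target be $h_z$ for a uniformly random $z$. By blindness, $g$ is independent of $z$, so $z$ is accepted with probability at least $3/4$. With probability at least $5/8$, it is the only accepted point at which $f>2\eta$.

By Fano's inequality, the mutual information between $z$ and the sample is at least $\frac12\log N-\log2\ge\frac14\log N$. Comparison with the sample law under the zero function bounds it above by $mr^2/(2\sigma^2)$. $\square$

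**Lemma 4.5.** *Let $\mathcal F$ be symmetric and $\sigma\ge\epsilon$. If every member of $\mathcal F$ exceeds $\epsilon$ in absolute value at no more than $t\ge1$ points, then*
$$M(4\epsilon)\le C\big(t+\tau v_\epsilon\log(2t)\big).$$

*Proof.* Let $T$ be the set of the first $8t$ inputs. Put $A=\epsilon/(\sigma\sqrt{2\log(144t)})$ and draw $\lceil16v_\epsilon(2+4/A^2)\rceil$ further examples. Whenever possible, choose weights $w_x$ on these as in Lemma 3.2(b), using only the inputs, and set $f(x)=\langle w_x,\mathbf y\rangle$. Given the inputs, each single prediction has error at most $2\epsilon$ except with probability $1/(72t)$.

Accept $x$ if $w_x$ exists and either $x\in T$ or $|f(x)|\le3\epsilon$. Let $H=\{x:|f^*(x)|>\epsilon\}$. An accepted point outside $T\cup H$ always has error at most $4\epsilon$. A union bound over the at most $9t$ points of $T\cup H$ gives failure probability at most $1/8$.

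A fresh point is rejected only if it has no weights, or lies in $H\setminus T$, or has error above $2\epsilon$. These events have total probability at most
$$\frac1{16}+\sum_{x\in H}P(x)(1-P(x))^{8t}+\frac1{72}\le\frac1{16}+\frac18+\frac1{72}<\frac14.\qquad\square$$

**Theorem 4.6.** *For every $\kappa\ge1$ there are $k_0,c,C$, depending only on $\kappa$, with the following property. For all integers $k_0\le k\le\ell\le k^2$ and all $\sigma\ge\epsilon$, there is a class $\mathcal F=\{\sum_z\lambda_zh_z:\|\lambda\|_1\le1\}$ on a finite domain with*
$$s_\epsilon\le k,\qquad v_\epsilon\le\ell,\qquad M(4\epsilon)\le C\tau\ell,\qquad M^{\rm bl}(\kappa\epsilon)\ge c\,\tau k\ell .$$

*Proof.* Put $\mu=1/(4\kappa)$, $\Delta=\epsilon/\mu$ and $N=\lfloor e^{\mu^2k/256}\rfloor$. We first find an $N\times N$ sign matrix $B$ such that every $S\subseteq[N]$ of size $q\ge k$ contains a point $x$ with
$$\Big|\sum_{y\in S}B_{xy}B_{zy}\Big|\le\frac{\mu q}4\qquad\text{for all }z\in[N]\setminus\{x\}.\tag{3}$$

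Choose $B$ uniformly at random. If $S$ has no such point, each $x\in S$ has a violating partner $z(x)$. The graph formed by the edges $\{x,z(x)\}$ has at least $q$ vertices, none isolated, so it contains a forest with at least $q/2$ edges. Entrywise products of rows along the edges of a fixed forest are independent uniform sign vectors. By Hoeffding's inequality and a union bound over $S$ and $z(\cdot)$, the failure probability is at most
$$\sum_{q\ge k}N^{2q}\big(2e^{-\mu^2q/32}\big)^{q/2}\le\sum_{q\ge k}\big(2e^{-\mu^2q/64}\big)^{q/2}<1$$
when $k_0$ is large.

Let $\mathcal X=[N]$ and $\theta=12/(\mu\sqrt\ell)$, and define
$$h_z(x)=\Delta\big(\mathbf 1\{x=z\}+\theta B_{zx}\big).$$
For $q\ge k$ and large $k_0$, each of $\theta$, $1/q$ and $1/(\theta q)$ is at most $\mu/12$. The last bound uses $\ell\le k^2$.

To bound the star numbers, take $S$ and $x$ as in (3), and put $w_y=B_{xy}/(\theta q)$ for $y\in S\setminus\{x\}$. Then
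$$\frac{h_z(x)-w(h_z)}\Delta=\mathbf 1\{z=x\}+\theta B_{zx}-\frac{\mathbf 1\{z\in S\setminus\{x\}\}B_{xz}}{\theta q}-\frac1q\sum_{y\in S\setminus\{x\}}B_{xy}B_{zy}.$$
Its absolute value is at most $\theta+1/q$ for $z=x$, and at most $\theta+1/(\theta q)+\mu/4+1/q$ otherwise. Hence $\|e_x-w\|_{\mathcal K}\le\epsilon/2$, so $S$ is not an exact star. If $q\ge\ell$, then also $|w|\le1/(\theta\sqrt q)\le1/2$, so $S$ is not a noisy star. Thus $s_\epsilon\le k$ and $v_\epsilon\le\ell$.

Every member $f=\sum_z\lambda_zh_z$ satisfies $|f(x)|\le\Delta|\lambda_x|+\epsilon/12$, so $|f|>\epsilon$ at no more than $2/\mu$ points. Lemma 4.5 gives the upper bound on $M(4\epsilon)$.

Finally, Lemma 4.4 applies with $\eta=\kappa\epsilon$ and $r^2=\Delta^2(4/N+\theta^2)\le C\epsilon^2/\ell$. It gives the lower bound on $M^{\rm bl}(\kappa\epsilon)$. $\square$

The choice $\ell=k$ attains the square law and the choice $\ell=k^2$ attains the cube law, whatever constant loss in accuracy is allowed. The intermediate values show that the product $s_\epsilon v_\epsilon$ in Theorem 3.5 is optimal throughout the range.

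The factor $1/\rho$ is optimal as well. Add a point at which all functions vanish and give it mass $1-4\rho$. This multiplies the upper bound on the information in Lemma 4.4 by $4\rho$ and leaves the rest of that proof intact.

## 5 Blind selection in linear regression

We now return to the setting that prompted our question. Without a constraint on the coefficients, ignoring the labels costs only a constant factor.

**Theorem 5.1.** *Let $\mathcal F$ be the class of all linear functions on $\mathbb R^d$, with $d$ sufficiently large, and let $\sigma\ge\epsilon$. Then*
$$c\,\tau d^2\le M(\epsilon)\le M^{\rm bl}(\epsilon)\le C\tau d^2 .$$

*Proof.* The upper bound follows from Theorem 3.5 and Lemma 4.2(b).

For the lower bound, let $P$ be uniform on $\{\pm1\}^d$. Let the target be $\gamma\langle u,\cdot\rangle$, where $u$ is uniform on the same cube and $\gamma=9\epsilon/d$. Given the output, let $D$ be the accepted part of the cube. If $P(D)\ge1/2$, let $L$ be the set of vertices $u$ for which the output is $\epsilon$-accurate on $D$. Otherwise let $L$ be empty. By Markov's inequality, the true $u$ lies in $L$ with probability at least $1/2-1/8$.

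We claim that $L$ is always small. Fix $u_0\in L$. Suppose that a vertex $u$ differs from $u_0$ in at least $d/4$ coordinates, and from some $x\in D$ in at most $d/16$. Then
$$\gamma\langle u-u_0,x\rangle\ge2\gamma(d/4-d/8)>2\epsilon,$$
so $u\notin L$. By Hoeffding's inequality and concentration of measure on the cube, all but a fraction $3e^{-cd}$ of the vertices satisfy both conditions.

The list form of Fano's inequality now shows that the mutual information between $u$ and the sample is at least $\frac38(cd-\log3)-\log2$. It is at most $m\gamma^2d/(2\sigma^2)=81m/(2\tau d)$. $\square$

Under a norm constraint, the largest gap allowed by Theorem 4.3(a) occurs.

**Theorem 5.2.** *Let $\kappa\ge1$, $d\ge d_0(\kappa)$ and $\sigma\ge\epsilon$. There is a finite set $\mathcal X$ of unit vectors in $\mathbb R^d$ on which the class $\{\langle\beta,\cdot\rangle:|\beta|\le4\kappa\epsilon\}$ satisfies*
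$$M(4\epsilon)\le C\tau d,\qquad M^{\rm bl}(\kappa\epsilon)\ge c\,\tau d^2,$$
*with $c,C$ depending only on $\kappa$.*

*Proof.* Put $\mu=1/(4\kappa)$ and $\Delta=\epsilon/\mu$. Draw $N=\lfloor e^{\mu^4d/32}\rfloor$ independent uniform points from $\{\pm d^{-1/2}\}^d$. By the inequalities of Hoeffding and Markov, with positive probability all distinct pairs satisfy $|\langle x,z\rangle|\le\mu^2/2$, and $N^{-2}\sum_{x,z}\langle x,z\rangle^2\le4/d$. Fix such a set.

Lemma 4.4, with $h_z=\Delta\langle z,\cdot\rangle$, gives the lower bound. If $|\langle\beta,x\rangle|>\epsilon$ at $t$ points, then summing these points with the appropriate signs gives $t\mu<\sqrt{t+t^2\mu^2/2}$. Hence $t<2/\mu^2$, and Lemmas 4.5 and 4.2(b) give the upper bound. $\square$

## 6 Agnostic tracking

In [1], $f^*$ minimizes the squared risk $R$ over $\mathcal F$ and need not be the regression function. We adopt that model here. Functions and labels take values in $[-1,1]$, and a tracker must succeed for every source for which the minimum is attained.

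**Theorem 6.1.** *For a convex class, the following are equivalent:*

1. *Blind agnostic trackers exist for all $\epsilon,\rho,\delta$.*
2. *$s_\epsilon<\infty$ for all $\epsilon>0$.*
3. *$\mathcal F$ is totally bounded in the supremum norm.*

*For a symmetric class, the word "blind" may be omitted.*

*Proof.* Lemma 4.1(a) gives $1\Rightarrow2$, without blindness in the symmetric case.

Assume 2, and consider $q$ points whose evaluations are pairwise more than $3\epsilon$ apart in $\|\cdot\|_{\mathcal K}$. Apply Lemma 3.2(a) to the uniform distribution on them. For some $2s_\epsilon$ anchors, at least half of the evaluations are within $\epsilon$ of the span of the anchors. Their approximants are $\epsilon$-separated and have norm at most $1+\epsilon$. Comparing volumes gives $q\le2(3+2/\epsilon)^{2s_\epsilon}$.

Now fix $f_0\in\mathcal F$ and note that $\mathcal F\subseteq f_0+2\mathcal K$. It follows that, for every $\eta>0$, the domain splits into finitely many cells on each of which every $f\in\mathcal F$ oscillates by at most $\eta$. For a bounded class this property is equivalent to 3.

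Assume 3, and take $J$ such cells with $\eta=\epsilon/4$. Accept the cells holding at least a fraction $\rho/(2J)$ of the sample, and predict with an approximate empirical risk minimizer $\hat f$. Convexity gives $\mathbf E_P(f-f^*)^2\le R(f)-R(f^*)$ for all $f\in\mathcal F$ [1, Lemma 3.2]. Total boundedness gives distribution-free uniform convergence. So for large $m$, with probability at least $1-\min(\delta,\rho/4)$, we have $\mathbf E_P(\hat f-f^*)^2\le\epsilon^2\rho/(16J)$ and every cell mass is estimated to within $\rho/(4J)$.

On this event the rejected mass is at most $3\rho/4$, and every accepted cell has mass at least $\rho/(4J)$. An error above $\epsilon$ at an accepted point would force an error above $\epsilon/2$ throughout its cell, contradicting the mean square bound. $\square$

For example, a bounded-variation ball cannot be tracked at all accuracies by any rule, although it is learnable in mean square. The quantitative results, in contrast to this characterization, require a well-specified model.

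**Theorem 6.2.** *For every $\kappa\ge1$ there is $\rho>0$ with the following property. For all $m$ and all $\epsilon\le1/(4\kappa)$, some symmetric convex class with $s_\epsilon=v_\epsilon=1$ has no agnostic $(\kappa\epsilon,\rho,1/8)$-tracker with $m$ examples.*

*Proof.* Let $D=2^{m+6}$, $\Delta=4\kappa\epsilon$ and $\mathcal X=\{o\}\cup\{\pm1\}^D$. For $j\le D$, put $h_j(o)=\Delta$ and $h_j(x)=\epsilon x_j$ on the cube. Let $\mathcal F$ be their absolutely convex hull. Only $o$ can belong to a star.

Give $o$ mass $p=1/(512\kappa^2)$ and spread the rest uniformly. The source $(j,\pm)$ assigns the label $0$ to $o$ and the label $\pm\epsilon x_j$ to $x$. Under $(j,+)$, the risk of $h_j$ is $\epsilon^2/32$. Any $f=\sum_i\lambda_ih_i$ with $f(o)\le\Delta/2$ has $\lambda_j\le3/4$, and therefore risk at least $(1-p)\epsilon^2/16$. Thus $f^*(o)>2\kappa\epsilon$. Under $(j,-)$, symmetrically, $f^*(o)<-2\kappa\epsilon$.

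Consider the reference law in which the labels on the cube are independent uniform signs times $\epsilon$. For either choice of sign, the $D$ likelihood ratios with respect to it are uncorrelated and have second moments at most $2^m$. The uniform mixture over $j$ thus has $\chi^2$-divergence at most $1/64$ from the reference law. The two mixtures are therefore within $1/8$ in total variation.

With $\rho=p/8$, however, a tracker gives the event $\{g(o)=1,\ f(o)>0\}$ probability at least $3/4$ under one mixture and at most $1/8$ under the other. $\square$

## 7 Concluding remarks

For symmetric convex classes the labels are never needed to decide where to abstain. In the well-specified model, the most they can save is a square root of the sample size, measured in units of $\sigma^2/\epsilon^2$. Such a class can be tracked under noise whenever it can be tracked without noise at a comparable accuracy, however complex it is at finer scales.

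We have determined the price of noise exactly for blind trackers, but not for unrestricted ones. For the latter, over symmetric classes, Theorems 4.3 and 5.1 place the worst-case exponent between $2$ and $3$. We also have not optimized the constant factors lost in the accuracy.
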